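\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\coord}[1]{B\stackrel{\leftarrow\rightarrow}{#1}A}
\newcommand{\coex}[1]{B\stackrel{\rightarrow\leftarrow}{#1}A}

\begin{document}

\title{Inflection and crossing points of the fixation probability: sharp bounds for the Moran process with two strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Moran process for a game with two strategies, fitness being an affine function of pay-off. Souza, Ferreira and Neves showed that, in the coordination and coexistence scenarios, the graph of the fixation probability has one inflection point and crosses the neutral line at most once. We ask how these two points constrain each other, and prove inequalities valid for all population sizes $N\geq3$ and intensities of selection $w\in(0,1]$. For pay-offs in $(0,1]$, allowed to depend on $N$, we determine exactly the possible limiting positions of the pair as $N\to\infty$ with $w$ fixed. They fill regions bounded by logarithmic means. In particular, the one-third law survives as a necessary condition once $1/3$ is replaced by an explicit optimal constant, which grows to $1/2$ with $w$. We also prove that in the coordination scenario with $N\geq8$, at any intensity of selection, a single mutant can have fixation probability at least $1/N$ only if its strategy is risk dominant in the finite population sense. This fails for each $N$ from 3 to 7.
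\end{abstract}

\section{Introduction}
\label{secintro}
In the Moran process \cite{moran}, individuals of types A and B compete in a population of constant size $N$ until one type disappears. Its game theoretic version is due to \cite{nowak} and \cite{taylor}. The main quantity is the probability $\pi_i$ that A takes over when there are initially $i$ individuals of type A. Selection is said to favor A when $\pi_i$ exceeds the neutral value $i/N$.

By looking at single mutants of each type, Taylor et al.\ \cite{taylor} sorted games into eight evolutionary scenarios. Souza, Ferreira and Neves \cite{SFN} then found the shape of the whole graph of $\pi_i$ in each of them. In six scenarios the graph has a unique inflection point $i^*$, located where the two types are equally fit. In two of these six it also crosses the neutral line, at a unique point $\overline{i}$. The question of this paper is: \textit{which pairs $(\overline{i},i^*)$ can occur?} In other words, what does the position of the mixed equilibrium tell us about the initial frequencies at which selection favors A?

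The answer is known in two limits. Write $x=\overline{i}/N$ and $y=i^*/N$, and let $w$ be the intensity of selection. If $N$ is large and $Nw$ is small, then $y\approx(1+x)/3$, see equation (10) in \cite{TPI}. The case $x=0$ is the \textit{one-third law} of \cite{nowak}: in a coordination game a single mutant is favored when $y<1/3$. If instead the game and $w$ are fixed and $N\to\infty$, then $y-x\to0$ for coordination games, whereas for generic coexistence games the crossing disappears \cite{AS}, \cite{SFN}. The effect of the order of the two limits is studied in \cite{SA}, and the dependence on $N$ in \cite{PB}.

The works closest to ours are \cite{TPI} and \cite{CS}. The former computes numerically, for small $w$, how the threshold $1/3$ moves as $Nw$ grows, and points out that it then depends on the game. The latter develops continuous approximations for large $N$ and uses them to study a critical frequency generalizing $1/3$. It also shows that in coexistence games under weak, but dominant, selection the winner changes at $y=1/2$, and that this may fail badly without weak selection. We know of no earlier bounds relating the two points which hold for all games at finite $N$ and arbitrary $w$.

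Such bounds are our Theorems \ref{theocoord} and \ref{theocoex}. Theorem \ref{theoregion} shows that they are asymptotically optimal for each $w$, when pay-offs range over $(0,1]$. The line $y=(1+x)/3$ comes from an arithmetic mean, and we will see that in general this mean must be replaced by a logarithmic one. For a single mutant in a coordination game we obtain the optimal necessary condition $y\leq\theta(w)+O(1/N)$, where $\theta(w)$ increases from $1/3$ to $1/2$.

A second group of results concerns single mutants and has no error terms. For coordination games with $N\geq8$ we show that $\pi_1\geq1/N$ implies risk dominance of A, and that 8 cannot be lowered. This may be unexpected: away from weak selection, the strategy with the larger single mutant fixation probability need not be risk dominant \cite{FNTI}. For coexistence games we find the exact range of equilibria at which both mutants can be favored.

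Section \ref{secback} fixes the notation, and Section \ref{secproblem} introduces the boundary curves and the tools. Sections \ref{seccoord} and \ref{seccoex} contain the bounds and Section \ref{secregion} proves their optimality. Single mutants are treated in Section \ref{secsingle}, and Section \ref{secconc} concludes. The three longest proofs are in Appendix \ref{app}.

\section{Background on the Moran process and notation}
\label{secback}
Throughout, $N\geq3$ and $w\in(0,1]$. An A individual receives pay-off $a$ against A and $b$ against B. A B individual receives $c$ against A and $d$ against B. When there are $k$ individuals of type A, the fitnesses of A and B are
\[
f(k)=1-w+w\,\frac{a(k-1)+b(N-k)}{N-1},\qquad
g(k)=1-w+w\,\frac{ck+d(N-1-k)}{N-1}.
\]
We regard $f$ and $g$ as affine functions of a real variable. To give $w$ a meaning, the scale of the pay-offs must be fixed.

\begin{hypothesis}\label{hyp}
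The pay-offs $a,b,c,d$ belong to $(0,1]$.
\end{hypothesis}

This is assumed from now on. Only ratios of fitnesses matter, so any process with positive pay-offs and any intensity of selection coincides with one satisfying Hypothesis \ref{hyp} with $w=1$. \textit{Our bounds for $w=1$ thus apply to all positive pay-offs and all intensities.}

At each step an individual chosen proportionally to fitness reproduces, and its offspring replaces a uniformly chosen individual. Let $r_k=f(k)/g(k)$ and $d_j=\pi_j-\pi_{j-1}$. The fixation probabilities are determined, see \cite{SFN}, by $\pi_0=0$ and
\begin{equation}\label{rec}
d_k=r_k\,d_{k+1}\quad(1\leq k\leq N-1),\qquad d_1+\dots+d_N=1 .
\end{equation}
The fixation probabilities of single mutants are $\rho_A=d_1$ and $\rho_B=d_N$.

We deal with the two invasion scenarios having an inflection point: \textit{coordination}, $r_1<1<r_{N-1}$, written $B\leftarrow\rightarrow A$, and \textit{coexistence}, $r_1>1>r_{N-1}$, written $B\rightarrow\leftarrow A$. In both, $f-g$ vanishes only at the \textit{equilibrium}
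\[
\xi=\frac{N(d-b)+a-d}{a-b-c+d}\in(1,N-1),
\]
and the inflection point is $i^*=\lceil\xi\rceil$. As $r_k$ is strictly monotonic, $d_j$ is strictly log-concave for coordination and strictly log-convex for coexistence.

Following \cite{taylor}, an evolutionary scenario is specified by two further arrows. The first is $\Rightarrow$ if $\rho_A>1/N$ and $\Leftarrow$ if $\rho_A<1/N$. The second is $\Leftarrow$ if $\rho_B>1/N$ and $\Rightarrow$ if $\rho_B<1/N$. By Propositions 3 and 4 of \cite{SFN}, the graph stays on one side of the neutral line when these arrows are parallel. It crosses the line exactly once in the \textit{crossing scenarios} $\coord{\Leftarrow\Rightarrow}$ and $\coex{\Rightarrow\Leftarrow}$. There, $\overline{i}$ denotes the first $i$ for which $\pi_i-i/N$ and $\pi_1-1/N$ have opposite signs.

Exchanging the names A and B replaces $\pi_i$ by $1-\pi_{N-i}$ and $\xi$ by $N-\xi$, and preserves both invasion scenarios. We call this \textit{duality}.

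\section{Locating the inflection point: statement of the problem}
\label{secproblem}
Given $i$, we look for the values of $\xi$ which force a sign on $\pi_i-i/N$ whatever the game. The answer involves the logarithmic means of two and three numbers \cite{pittenger}. For $0\leq\alpha\leq\beta\leq\gamma$ with $\alpha<\gamma$, these are
\[
\Lambda(\alpha,\gamma)=\frac{\gamma-\alpha}{\log\gamma-\log\alpha},\qquad
\Lambda(\alpha,\beta,\gamma)=\frac1{\E(1/Z)},
\]
where $Z$ has the triangular density on $[\alpha,\gamma]$ with peak at $\beta$. The first mean is also $1/\E(1/Z)$, with $Z$ uniform on $[\alpha,\gamma]$. We set $1/\infty=0$. For real $s\geq0$, $N>0$ and $0\leq i\leq N$, define
\begin{align*}
\Phi(s,i,N)&=\min\{\,s+i,\ \Lambda(s,s+i,s+N)\,\}-s,\\
\Psi(s,i,N)&=\min\{\,\Lambda(s,s+N),\ \Lambda(s,s+i,s+N)\,\}-s .
\end{align*}
Let $\sigma=(1-w)/w$. Our boundary curves are, for $x\in[0,1]$,
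\begin{align*}
\phi_w(x)&=\Phi(\sigma,x,1)=\min\{x,\mu_w(x)\},\\
\psi_w(x)&=\Psi(\sigma,x,1)=\min\{\lambda_w,\mu_w(x)\},
\end{align*}
where $\lambda_w=\Lambda(\sigma,\sigma+1)-\sigma$ and $\mu_w(x)=\Lambda(\sigma,\sigma+x,\sigma+1)-\sigma$. Explicitly, with $\mathcal{E}(t)=t\log t$ and $0<x<1$,
\begin{equation}\label{mu}
\mu_w(x)=\frac{x(1-x)}{2\,[\,x\mathcal{E}(\sigma+1)+(1-x)\mathcal{E}(\sigma)-\mathcal{E}(\sigma+x)\,]}-\sigma .
\end{equation}
As $w\to0$ we recover the weak selection values $\mu_w(x)\to(1+x)/3$ and $\lambda_w\to1/2$. At the other extreme, $\mu_1(x)=(1-x)/(2\log(1/x))$ and $\lambda_1=0$.

We will need three elementary lemmas.

\begin{lemma}\label{lemmameans}
$\Phi$ and $\Psi$ are continuous, homogeneous of degree one, nondecreasing in each variable, and smaller than $(i+N)/3$. In particular, if each variable is multiplied by a factor in $[\nu,1]$, their values are multiplied by at least $\nu$.
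\end{lemma}
\textbf{Proof}
We have $\Lambda(s,s+i,s+N)=1/\E(1/Z)$ with $Z=s+iU_1+NU_2$, where $(U_1,U_2)$ is uniform on the triangle $U_1,U_2\geq0$, $U_1+U_2\leq1$. This gives continuity, homogeneity and monotonicity in $i$ and $N$. The derivative in $s>0$ is $\E(Z^{-2})/(\E Z^{-1})^2\geq1$. Moreover $1/\E(1/Z)<\E Z=s+(i+N)/3$. For $\Lambda(s,s+N)$, use $Z=s+NU$ with $U$ uniform on $[0,1]$. $\blacksquare$

From now on $s=(N-1)\sigma$. Taking $\nu=1-1/N$ in the lemma,
\begin{equation}\label{scale}
\Phi(s,i,N)\geq N\phi_w(i/N)-\tfrac23,\qquad \Psi(s,i,N)\geq N\psi_w(i/N)-\tfrac23 .
\end{equation}

The second lemma is the usual likelihood ratio comparison.

\begin{lemma}\label{lemmacomp}
Let $P_1,\dots,P_N\geq0$, not all zero. If $P_k\leq r_kP_{k+1}$ for $1\leq k\leq N-1$, then $\pi_i\geq(P_1+\dots+P_i)/(P_1+\dots+P_N)$ for all $i$. The same holds with both inequalities reversed.
\end{lemma}
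\textbf{Proof}
By (\ref{rec}), $P_k/d_k$ is nondecreasing. For $0<i<N$ it follows that $\sum_{j\leq i}P_j/\pi_i\leq P_i/d_i\leq\sum_{j>i}P_j/(1-\pi_i)$, which is the claim. The reversed case is identical. $\blacksquare$

\begin{lemma}\label{lemmapq}
Let $p=f'/f(\xi)$ and $q=g'/g(\xi)$. For $1\leq k\leq N-1$,
\begin{equation}\label{logr}
\log r_k=\int_q^p\frac{k-\xi}{1+t(k-\xi)}\,dt,\qquad p\leq\frac1{\xi-1+s},\qquad q\leq\frac1{\xi+s}.
\end{equation}
This remains true if $f$ is multiplied by a positive constant and $\xi\in(1,N-1)$ is the new equilibrium.
\end{lemma}
\textbf{Proof}
As $f(\xi)=g(\xi)$, we have $r_k=(1+p(k-\xi))/(1+q(k-\xi))$, with numerator and denominator positive. This gives the integral. If $p>0$, then $1/p=\xi-1+f(1)/f'$, and $f(1)/f'\geq s$ by Hypothesis \ref{hyp}. Similarly, if $q>0$, then $1/q=\xi+g(0)/g'\geq\xi+s$. Rescaling $f$ does not change $f(1)/f'$. $\blacksquare$

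The integrand in (\ref{logr}) is nonincreasing in $t$, \textit{whatever the sign of $k-\xi$}. Freezing $t$ at its largest possible value therefore bounds all the $r_k$ from the same side. Together with Lemma \ref{lemmacomp}, this reduces the problem to densities of gamma type, for which we have the key inequality of the paper.

\begin{proposition}\label{propkey}
Let $0\leq\alpha<\beta<\gamma$, $0<\tau<\Lambda(\alpha,\beta,\gamma)$ and $V(t)=t/\tau-\log t$. For every $M>0$:
\begin{itemize}
\item[(i)] if $\tau\leq\beta$, the average of $e^{-MV}$ is strictly larger on $[\alpha,\beta]$ than on $[\beta,\gamma]$;
\item[(ii)] if $\tau\leq\Lambda(\alpha,\gamma)$, the average of $e^{MV}$ is strictly smaller on $[\alpha,\beta]$ than on $[\beta,\gamma]$.
\end{itemize}
\end{proposition}

The condition $\tau<\Lambda(\alpha,\beta,\gamma)$ is the one suggested by the limit $M\to0$, and the conditions in (i) and (ii) are those suggested by $M\to\infty$. The proposition says that no intermediate $M$ behaves worse than both limits. Its proof is in \ref{appkey}.

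\section{The coordination case $B\leftarrow\rightarrow A$}
\label{seccoord}
Let $C_w=\min\{125,\,2/(1-w)\}$, with $C_1=125$.

\begin{theorem}\label{theocoord}
Suppose that the invasion scenario is $B\leftarrow\rightarrow A$ and $1\leq i\leq N-1$. Then
\begin{align*}
\xi\leq N\phi_w(i/N)-C_w\quad&\Longrightarrow\quad\pi_i>i/N,\\
\xi\geq N-N\phi_w(1-i/N)+C_w\quad&\Longrightarrow\quad\pi_i<i/N .
\end{align*}
\end{theorem}

The proof is in \ref{appcoord}. We have not optimized $C_w$. What matters is that the margin is a bounded number of individuals, uniformly in $N$, $i$, $w$ and the game.

For a single mutant the relevant constant is $\theta(w)=1-\mu_w(1)$. Letting $x\to1$ in (\ref{mu}),
\[
\theta(w)=\frac1w-\frac{w}{2\,[\,w+(1-w)\log(1-w)\,]} .
\]
It increases from $\theta(0^+)=1/3$ to $\theta(1)=1/2$. For instance, $\theta(1/2)\approx0.371$.

\begin{corollary}\label{cortheta}
If the invasion scenario is $B\leftarrow\rightarrow A$ and $\rho_A\geq1/N$, then
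\[
\xi<\theta(w)N+C_w+1 .
\]
For no $w$ can $\theta(w)$ be replaced by a smaller constant.
\end{corollary}
\textbf{Proof}
Take $i=1$ in the second line of Theorem \ref{theocoord}. By Lemma \ref{lemmameans}, $N\phi_w(1-1/N)\geq(N-1)\phi_w(1)\geq N\mu_w(1)-1$. Optimality is the case $i_N=1$ of Theorem \ref{theoregion}(i) below. $\blacksquare$

\section{The coexistence case $B\rightarrow\leftarrow A$}
\label{seccoex}
\begin{theorem}\label{theocoex}
Suppose that the invasion scenario is $B\rightarrow\leftarrow A$ and $1\leq i\leq N-1$. Then
\begin{align*}
\xi\leq N\psi_w(i/N)-2\quad&\Longrightarrow\quad\pi_i<i/N,\\
\xi\geq N-N\psi_w(1-i/N)+2\quad&\Longrightarrow\quad\pi_i>i/N .
\end{align*}
\end{theorem}
\textbf{Proof}
By duality it suffices to prove the first line. Here $p<q\leq1/(\xi+s)$, so (\ref{logr}) gives
\begin{equation}\label{coexbound}
-\log r_k\geq m\,\frac{k-\xi}{k+s},\qquad m=(q-p)(\xi+s)>0 .
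\end{equation}
As $\psi_1=0$, the statement is empty for $w=1$, and we may assume $s>0$. Take $\tau=\xi+1+s$, $M=m\tau$ and $F(t)=e^{MV(t+s)}$, with $V$ as in Proposition \ref{propkey}. The function
\[
\chi(t)=(\log F)'(t)=m\,\frac{t-\xi-1}{t+s}
\]
is increasing and concave. Let $P_k=\int_{k-1}^kF$, and let $Y$ have density $F/P_{k+1}$ on $[k,k+1]$. Using Jensen's inequality twice,
\[
\log\frac{P_k}{P_{k+1}}=\log\E\,\frac{F(Y-1)}{F(Y)}\geq-\E\int_0^1\chi(Y-t)\,dt\geq-\chi(\E Y-\tfrac12).
\]
If $k\geq\xi$, bound $\chi(\E Y-\frac12)$ by $\chi(k+1)$. If $k<\xi$, then $F$ decreases on $[k,k+1]$, so $\E Y\leq k+\frac12$ and we may bound it by $\chi(k)$. In both cases the bound is at most $m(k-\xi)/(k+s)$. Thus $P_k\geq r_kP_{k+1}$, and Lemma \ref{lemmacomp} gives $\pi_i\leq\int_0^iF/\int_0^NF$.

By the hypothesis and (\ref{scale}), $\xi+1<\Psi(s,i,N)$. Proposition \ref{propkey}(ii), with $(\alpha,\beta,\gamma)=(s,s+i,s+N)$, shows that the last quotient is smaller than $i/N$. $\blacksquare$

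\section{The possible positions of the two points}
\label{secregion}
We can now answer the question of the Introduction for large populations.

\begin{theorem}\label{theoregion}
Fix $w\in(0,1]$ and one of the two invasion scenarios. Let $\ell=\phi_w$ for coordination and $\ell=\psi_w$ for coexistence.
\begin{itemize}
\item[(i)] Let $i_N\in\{1,\dots,N-1\}$ and $\xi_N\in\mathbb{R}$ satisfy $i_N/N\to x$ and $\xi_N/N\to y$, with $\ell(x)<y<1-\ell(1-x)$. For large $N$, among the games with the given invasion scenario and equilibrium $\xi_N$, the difference $\pi_{i_N}-i_N/N$ takes positive, negative and zero values.
\item[(ii)] The set of limits of $(\overline{i}/N,\,i^*/N)$, along all sequences of games in the corresponding crossing scenario with $N\to\infty$, is exactly
\[
\{(x,y)\in[0,1]^2:\ \ell(x)\leq y\leq1-\ell(1-x)\}.
\]
\end{itemize}
In both statements the pay-offs obey Hypothesis \ref{hyp} and may depend on $N$.
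\end{theorem}
\textbf{Proof}
(i) We drop the subscript $N$. Given $\sigma'>\sigma$, there is $c_0$ with $c_0\sigma'>1-w$ and $c_0(1+\sigma')<1$. Put
\[
g(t)=c_0\,(t/N+\sigma'),\qquad f(t)=g(t)+\varepsilon c_0\,(t-\xi)/N .
\]
For $|\varepsilon|$ below a bound independent of $N$, both functions map $[0,N]$ into $(1-w,1)$, so they come from pay-offs in $(0,1)$. These \textit{test games} have equilibrium $\xi$ and
\begin{equation}\label{test}
r_k=1+\varepsilon\,\frac{k-\xi}{k+N\sigma'} .
\end{equation}
They are coordination games for $\varepsilon>0$ and coexistence games for $\varepsilon<0$.

Let $G_k=\min\{i,k\}-ik/N$. Summation by parts and (\ref{rec}) give, as $\varepsilon\to0$ with $N$ fixed,
\begin{equation}\label{green}
\pi_i-\frac iN=\sum_{k=1}^{N-1}G_k\,(r_k-1)\,d_{k+1}
=\frac\varepsilon N\sum_{k=1}^{N-1}G_k\,\frac{k-\xi}{k+N\sigma'}+O(\varepsilon^2).
\end{equation}

We claim that if $y>\ell(x)$ and $N$ is large, some test game has $\pi_i<i/N$ in the coordination case and $\pi_i>i/N$ in the coexistence case. By the definition of $\ell$, there are three possibilities.

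Suppose first that $y>\mu_w(x)$. The normalized weights $G_k$, placed at the points $k/N$, converge to the triangular law on $[0,1]$ with peak $x$. So the last sum in (\ref{green}), divided by $\sum G_k$, tends to $1-(y+\sigma')/\Lambda(\sigma',\sigma'+x,\sigma'+1)$. This is negative for $\sigma'$ close to $\sigma$. For each large $N$ the claim follows by taking $|\varepsilon|$ small.

Suppose next that we are in the coordination case and $y>x$. Fix $\sigma'$ and $\varepsilon>0$. Then $\pi_i/i\leq d_i\leq\prod_{k=i}^{\lfloor\xi\rfloor}r_k$, which is exponentially small in $N$, hence eventually below $1/N$.

Suppose finally that we are in the coexistence case and $y>\lambda_w$. For $\sigma'$ close to $\sigma$ we have $\int_0^1\frac{t-y}{t+\sigma'}\,dt<0$. Fix $\varepsilon<0$ so small that $\int_0^1\log(1+\varepsilon\frac{t-y}{t+\sigma'})\,dt>0$. Then $d_N\leq1/\prod_kr_k$ is exponentially small, so $d_N<1/N$. By log-convexity $d_1>1/N$, and the indices with $d_j\geq1/N$ form an initial segment. Hence $\pi_j>j/N$ for all $0<j<N$. This proves the claim.

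By duality, $y<1-\ell(1-x)$ yields a game with the opposite sign of $\pi_i-i/N$. The pay-off matrices with a given invasion scenario and a given equilibrium form a convex set, so the value zero is taken too.

(ii) Theorem \ref{theocoord} or \ref{theocoex}, applied at $\overline{i}-1$ and at $\overline{i}$, shows that every limit is in the stated set. By Lemma \ref{lemmameans}, $\ell$ is continuous and $\ell(x)+\ell(1-x)<1$. As the set of limits is closed, for the converse it suffices to consider $0<x<1$ and $\ell(x)<y<1-\ell(1-x)$.

Part (i) then gives games with $\pi_i=i/N$, where $2\leq i\leq N-2$, $i/N\to x$ and $\xi/N\to y$. The $d_j$ have average $1/N$ on each of the blocks $\{1,\dots,i\}$ and $\{i+1,\dots,N\}$. In the coordination case, $\{j:d_j\geq1/N\}$ is an interval, with strict inequality at its interior points. It meets both blocks, and therefore cannot contain either of them. Thus $d_1,d_N<1/N$ and $d_i,d_{i+1}>1/N$. The game is in the crossing scenario, with $\overline{i}=i+1$. For coexistence, reverse the inequalities. $\blacksquare$

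In the test games with small $\varepsilon$ the two types are almost equally fit, although their common fitness varies considerably with the composition of the population. They belong to the quasi-neutral regime of \cite{CS}. That selection can be weak without $w$ being small was also stressed in \cite{WT}.

As an illustration, take coordination games with $w=1$. For $0<x<1$ we have $\phi_1(x)=x$ exactly when $x\leq x_0$, where $x_0\approx0.2847$ is the root in $(0,1)$ of $1-x=2x\log(1/x)$. So, in the limit, an inflection point to the left of $x_0$ can never precede the crossing point, whereas any inflection point in $(x_0,1)$ can.

For coexistence games with $w=1$ the region is the whole square. The next section shows that some restrictions remain on the smaller scale $N/\log N$.

\section{Exact results for a single mutant}
\label{secsingle}
In the coordination case, $\xi<N/2$ is equivalent to
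\begin{equation}\label{risk}
a(N-2)+bN>cN+d(N-2).
\end{equation}
This is the finite population form of risk dominance of A, see \cite{KMR} and \cite{ANT}. Corollary \ref{cortheta} gives it up to an error term, which can be removed except in very small populations.

\begin{theorem}\label{theorisk}
Let $N\geq8$. For any positive pay-offs and any $w\in(0,1]$, if the invasion scenario is $B\leftarrow\rightarrow A$ and $\rho_A\geq1/N$, then (\ref{risk}) holds. For each $N\in\{3,\dots,7\}$ there is a game with $w=1$ and this invasion scenario for which $\rho_A>1/N$ and $\xi>N/2$.
\end{theorem}

The proof is in \ref{apprisk}. We can now describe where the equilibrium lies in each of the six scenarios with an inflection point. The two not listed below follow by duality. Let $H_N=1+\frac12+\dots+\frac1N$.

\begin{theorem}\label{theoranges}
Let $w=1$, and let the pay-offs vary with $N$ fixed.
\begin{itemize}
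\item[(i)] In scenario $\coord{\Rightarrow\Rightarrow}$ with $N\geq8$, the set of values of $\xi$ is $(1,N/2)$.
\item[(ii)] In scenario $\coord{\Leftarrow\Rightarrow}$ it is $(1,N-1)$.
\item[(iii)] In scenario $\coex{\Rightarrow\Leftarrow}$ it is $(\eta_N,N-\eta_N)$, where $\eta_N=\frac{N-1}{2(H_N-1)}$.
\item[(iv)] In scenario $\coex{\Rightarrow\Rightarrow}$ we have $\xi>(N-1)/H_{N-1}$. Given $\delta>0$, for large $N$ every $\xi\in[(1+\delta)N/\log N,\,N-1)$ occurs.
\end{itemize}
\end{theorem}
\textbf{Proof}
In (\ref{green}), $G_k=(N-k)/N$ for $i=1$ and $G_k=k/N$ for $i=N-1$. Since $w=1$, we have $s=0$ and $\sigma'$ may be arbitrarily small. Sums run over $1\leq k\leq N-1$.

(i) Necessity is Theorem \ref{theorisk}. For sufficiency we prove the dual statement. If $\xi>N/2$, then $\sum k(k-\xi)/(k+N\sigma')<0$ for small $\sigma'$. A test game with small $\varepsilon>0$ then has $d_N>1/N$, and hence $d_1<1/N$ by log-concavity.

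(ii) Let $b,c\to0$, choosing $a/d$ so that the equilibrium stays at $\xi$ and normalizing $\max\{a,d\}=1$. Then $\rho_A\leq r_1\to0$ and $\rho_B\leq1/r_{N-1}\to0$.

(iii) If $d_1>1/N$, then $d_1$ exceeds the geometric mean of the $d_j$, that is, $\sum(N-k)\log r_k>0$. By (\ref{coexbound}), $\sum(N-k)(k-\xi)/k<0$, which is equivalent to $\xi>\eta_N$. Duality gives the upper bound.

For the converse we may assume $\eta_N<\xi\leq N/2$. Then $\sum(N-k)(k-\xi)/(k+N\sigma')<0$ for small $\sigma'$. Also $\sum k(k-\xi)/(k+N\sigma')>0$ by Chebyshev's sum inequality, because $k/(k+N\sigma')$ is strictly increasing and $\sum(k-\xi)\geq0$. A test game with small $\varepsilon<0$ thus has $\rho_A,\rho_B>1/N$.

(iv) Here $d_1>d_N$, so $\sum\log r_k>0$. By (\ref{coexbound}), $\sum(k-\xi)/k<0$, which is the stated bound. Conversely, fix an integer $n>(1+\delta)/\delta$. Games with equilibrium $\xi$, $f(t)\propto t+n$ and $g(t)\propto t+s'$ have $r_k\to(1+n/k)/(1+n/\xi)$ as $s'\to0^+$. For these limiting values and $\xi\geq(1+\delta)N/\log N$,
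\[
d_N\leq\prod_k r_k^{-1}\leq e^{nN/\xi}\binom{N-1+n}{n}^{-1}\leq n!\,N^{-n\delta/(1+\delta)}<\frac1N
\]
when $N$ is large. So $d_N<1/N$ for small $s'$, and $d_1>1/N$ by log-convexity. $\blacksquare$

\section{Conclusions and outlook}
\label{secconc}
The position of the mixed equilibrium does not determine where the fixation probability crosses the neutral line. For each $w$ we have found exactly how much freedom it leaves in large populations. The extreme cases are games in which the types are almost equally fit and games in which selection overwhelms drift. For single mutants in coordination games with $N\geq8$, what remains of the one-third law at arbitrary intensity is the necessity of risk dominance.

The optimality in Theorem \ref{theoregion} is asymptotic, and we do not know the exact range of $\xi$ for finite $N$ and $1<i<N-1$. Our proofs also rely on the birth-death recursion (\ref{rec}). It would be interesting to know whether Theorem \ref{theorisk} has an analogue for the Wright-Fisher process.

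\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Proposition \ref{propkey}}
\label{appkey}
We use the cut criterion of \cite{KN}, which compares two distributions whose distribution functions cross once. Let $X$ and $Y$ be uniform on $[\alpha,\beta]$ and $[\beta,\gamma]$, respectively. The function $T(t)=\mathbb{P}(X\leq t)-\mathbb{P}(Y\leq t)$ is the tent which vanishes outside $[\alpha,\gamma]$ and equals 1 at $\beta$. Put $D=\mathbb{P}(V(X)\leq z)-\mathbb{P}(V(Y)\leq z)$. Then
\begin{equation}\label{intD}
\int D\,dz=\E V(Y)-\E V(X)=\int TV'\,dt=\frac{\gamma-\alpha}2\left(\frac1\tau-\frac1{\Lambda(\alpha,\beta,\gamma)}\right)>0 .
\end{equation}

$V$ is strictly convex, with minimum at $\tau$. For $z\geq V(\tau)$ the set $\{V\leq z\}$ is an interval $[u,v]$, and $D=T(v)-T(u)$. We take as parameter $u\in(0,\tau]$, which decreases as $z$ increases.

The function $v(u)$ is decreasing and convex. Indeed, for $u<\tau$, $V(u)=V(v)$ gives $v'=-\frac{v(\tau-u)}{u(v-\tau)}$, and then
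\[
(\log|v'|)'=\frac{\tau}{u(\tau-u)}\left[\Big(\frac{\tau-u}{v-\tau}\Big)^2-1\right]<0 ,
\]
because $\tau=\Lambda(u,v)<(u+v)/2$. We will use three properties of $D$:
\begin{itemize}
\item $D\geq0$ if $u\leq\alpha$ or $v\leq\beta$.
\item $D\leq0$ if $u\geq\beta$ or $v\geq\gamma$.
\item $D$ is concave in $u$ on any interval where $u\leq\beta\leq v\leq\gamma$, since there $D=\frac{\gamma-v(u)}{\gamma-\beta}-\max\{0,\frac{u-\alpha}{\beta-\alpha}\}$.
\end{itemize}

(i) Suppose that $u_2<u_1$ and $D(u_1)<0<D(u_2)$. Then $v(u_1)>\beta$ and $v(u_2)<\gamma$. As $\tau\leq\beta$, there is $u_0\in(u_1,\tau]$ with $v(u_0)=\beta$. On $[u_2,u_0]$ the function $D$ is concave, nonnegative at both ends and negative at $u_1$, which is impossible.

Hence, as a function of $z$, either $D\geq0$ everywhere, or there is $z_0$ with $D\geq0$ for $z<z_0$ and $D\leq0$ for $z>z_0$. In the latter case $\int e^{-Mz}D\,dz\geq e^{-Mz_0}\int D\,dz$. In both cases (\ref{intD}) gives
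\[
\E e^{-MV(X)}-\E e^{-MV(Y)}=M\int e^{-Mz}D\,dz>0 .
\]

(ii) Now $\alpha>0$, and $\tau\leq\Lambda(\alpha,\gamma)$ means $V(\alpha)\leq V(\gamma)$. Suppose that $u_2<u_1$ and $D(u_2)<0<D(u_1)$. Then $\alpha<u_2$, $v(u_2)>\beta$ and $u_1<\beta$. Let $u_0$ be the largest $u\in[u_2,u_1]$ with $v(u)\geq\beta$. Either $u_0=u_1$ or $v(u_0)=\beta$, so $D(u_0)\geq0$. Since $v(\alpha)\leq\gamma$, the function $D$ is concave on $[\alpha,u_0]$. It is nonnegative at both ends and negative at $u_2$, which is again impossible.

So, as $z$ increases, $D$ can change sign only from negative to positive. As before, $\E e^{MV(Y)}-\E e^{MV(X)}=M\int e^{Mz}D\,dz>0$. $\blacksquare$

\subsection{Proof of Theorem \ref{theocoord}}
\label{appcoord}
By duality it suffices to prove the first line. If $C_w=125$ and $\xi<2$, we first divide $f$ by $r_2>1$. This moves the equilibrium to 2, does not increase $\pi_i$ by Lemma \ref{lemmacomp}, and preserves Lemma \ref{lemmapq}. When $C_w=125$ we may thus work under the assumption
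\begin{equation}\label{xi2}
2\leq\xi\leq N\phi_w(i/N)-124 .
\end{equation}

\textit{Step 1: a comparison density.} Here $p>q$. Define $\tau$, $\delta$ and $M$ by
\[
\frac1\tau=\max\Big\{p,\frac1{\xi+s}\Big\},\qquad \delta=\xi+s-\tau,\qquad M=(p-q)\tau^2 .
\]
By Lemma \ref{lemmapq}, $0\leq\delta\leq1$. Also $k+s-\delta=\tau+k-\xi>0$ for $1\leq k\leq N-1$, since $f(k)>0$. Replacing $t$ by $1/\tau$ in the integrand of (\ref{logr}),
\begin{equation}\label{coordbound}
\log r_k\geq M\Big(\frac1\tau-\frac1{k+s-\delta}\Big).
\end{equation}
Put $h=\min\{\frac12,\delta+\frac M2\}$ and $\kappa=\delta+h\leq\frac32$. Let $F(t)=e^{-MV(t+s-\kappa)}$ for $t>\kappa-s$, and $F(t)=0$ otherwise. Where $F>0$, the function
\[
\chi(t)=(\log F)'(t)=M\Big(\frac1{t+s-\kappa}-\frac1\tau\Big)
\]
is decreasing and convex. It vanishes at $\zeta=\xi+h=\tau-s+\kappa$, and (\ref{coordbound}) reads $\log r_k\geq-\chi(k+h)$.

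Let $P_k=\int_{k-1}^kF$. We claim that $P_k\leq r_kP_{k+1}$. We may assume $P_k>0$. If $Y$ has density $F/P_k$ on $[k-1,k]$, Jensen's inequality gives
\[
\log\frac{P_{k+1}}{P_k}\geq\E\int_0^1\chi(Y+t)\,dt\geq\chi(\E Y+\tfrac12).
\]
It is thus enough to show $\E Y+\frac12\leq k+h$. This is obvious if $h=\frac12$. Otherwise, write the support of $Y$ as $[k-l,k]$, where $l\geq1-\kappa$. The quotient $F(t)/(t-k+l)^M$ decreases on this interval. So $\E Y$ is at most the mean of the density proportional to $(t-k+l)^M$:
\[
\E Y\leq k-\frac l{M+2}\leq k-\frac12+\frac M4+\frac\kappa2=k-\frac12+h .
\]
This proves the claim, and Lemma \ref{lemmacomp} gives $\pi_i\geq\int_0^iF/\int_0^NF$. Denoting by $J(t)$ the average of $F$ on $[t,N]$, it remains to show that $J(i)<J(0)$.

\textit{Step 2: the case $C_w<125$.} Now $C_w=2+2/\sigma$ and $N/s\leq3/(2\sigma)$. The hypothesis and (\ref{scale}) give $\zeta<\Phi(s,i,N)-N/s$. As $\zeta>0$ and $\Phi\leq2N/3$, this forces $s>3/2\geq\kappa$. By Lemma \ref{lemmameans},
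\[
\Phi(s-\kappa,i,N)\geq\Big(1-\frac\kappa s\Big)\Phi(s,i,N)\geq\Phi(s,i,N)-\frac Ns>\zeta .
\]
Proposition \ref{propkey}(i), with $(\alpha,\beta,\gamma)=(s-\kappa,\,s-\kappa+i,\,s-\kappa+N)$, yields $J(i)<J(0)$.

\textit{Step 3: the case $C_w=125$.} Now $s$ may be smaller than $\kappa$. We will discard the interval $[0,\kappa]$ and compensate by moving $i$. In this case $s\leq N/9$. By (\ref{xi2}) and (\ref{scale}), $N>125$ and $\zeta<\Phi(s,i,N)-122$. In particular $\zeta<i-122$ and $\zeta<2N/3$.

Let $j=i-120$. Lemma \ref{lemmameans} with $\nu=1-(120+\kappa)/i$, together with $\Phi(s,i,N)\leq i$, gives
\[
\Phi(s,j-\kappa,N-\kappa)\geq\Phi(s,i,N)-120-\kappa>\zeta-\kappa .
\]
Proposition \ref{propkey}(i), with $(\alpha,\beta,\gamma)=(s,\,s+j-\kappa,\,s+N-\kappa)$, yields
\begin{equation}\label{Jj}
J(j)<J(\kappa)\leq\frac{J(0)}{1-\kappa/N} .
\end{equation}

We next bound the curvature of $\log F$ in terms of $\kappa$. As $\xi\geq2$, we have $\tau\geq1$. If $\delta>0$, then $p=1/\tau$ and $q\leq1/(\tau+\delta)$, so $M\geq\tau\delta/(\tau+\delta)\geq\delta/2$. In all cases, therefore, $\kappa\leq2\delta+M/2\leq9M/2$. Since $N+s\leq10N/9$, it follows that $\chi'\leq-0.18\,\kappa/N^2$ on $[\zeta,N]$. For $\zeta\leq t\leq t'\leq N$ we get
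\[
\log\frac{F(t)}{F(t')}\geq Q(t'):=\frac{0.09\,\kappa}{N^2}\,[(t'-\zeta)^2-(t-\zeta)^2].
\]
As $0\leq Q\leq0.135$, we have $1-e^{-Q}\geq0.9\,Q$. The average of the bracket over $t'\in[t,N]$ is at least $(N-t)(N-\zeta)/3\geq(N-t)N/9$. Hence $1-J(t)/F(t)\geq0.009\,\kappa(N-t)/N$, and for $\zeta\leq t<N$,
\[
-\frac{J'(t)}{J(t)}=\frac{F(t)/J(t)-1}{N-t}\geq\frac{1-J(t)/F(t)}{N-t}\geq\frac{0.009\,\kappa}N .
\]
Integrating from $j$ to $i$, and using $\kappa/N\leq0.012$, we obtain $J(i)\leq e^{-1.08\kappa/N}J(j)\leq(1-\kappa/N)J(j)$. By (\ref{Jj}), $J(i)<J(0)$. $\blacksquare$

\subsection{Proof of Theorem \ref{theorisk}}
\label{apprisk}
We may take $w=1$. Let $e_j=\prod_{k=j}^{N-1}r_k$, with $e_N=1$, and $S=\sum_{j=1}^Ne_j=1/\rho_B$. By duality, the first assertion says that $\xi\leq N/2$ implies $S>N$. Dividing $f$ by $f(N/2)/g(N/2)\geq1$ does not increase $S$, so we may assume $\xi=N/2$.

\textit{Step 1: reduction to one parameter.} Let $\eta=\min\{p-q,\frac1{\xi-1}-\frac1\xi\}$. By Lemma \ref{lemmapq}, $q\leq\frac1\xi$ and $p\leq\frac1\xi+\eta$. The average of the nonincreasing integrand of (\ref{logr}) on $[q,p]$ is therefore at least its average on $[\frac1\xi,\frac1\xi+\eta]$. This means that $r_k\geq\tilde r_k^{\,\nu}$, where $\nu=(p-q)/\eta\geq1$ and
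\begin{equation}\label{rtilde}
\tilde r_k=1+m\,\frac{k-\xi}k,\qquad 0<m=\eta\xi\leq\frac1{\xi-1}.
\end{equation}
(It may happen that $\tilde r_1=0$, and then the inequality for $k=1$ is trivial.) If $\tilde S$ is the sum built from the $\tilde r_k$, Jensen's inequality gives $S/N\geq(\tilde S/N)^\nu$. So it suffices to treat $r_k=\tilde r_k$.

\textit{Step 2: an identity.} By (\ref{rtilde}), $k(e_k-e_{k+1})=m(k-\xi)e_{k+1}$. Summing over $k$, we find $S-N=m\sum_{k=1}^{N-1}(k-\xi)e_{k+1}$. Now $k-\xi=W_k-W_{k+1}$, where $W_k=(k-1)(N-k)/2$ vanishes at $1$ and $N$. A second summation by parts gives
\begin{equation}\label{ident}
S-N=\frac{m^2}2\sum_{k=1}^{N-1}c_k\,e_{k+1},\qquad c_k=\frac{(k-1)(N-k)(\xi-k)}k .
\end{equation}

\textit{Step 3: a bound independent of $m$.} Let $K=\lfloor N/2\rfloor$ and $U=K(N-1-K)\leq(N-1)^2/4$. The largest of the $e_j$ is $e_{K+1}$. For $2\leq l\leq K$,
\[
\tilde r_l\geq\frac{l-1}l\cdot\frac\xi{\xi-1}\geq\frac{l-1}l\cdot\frac{N-l}{N-l-1} .
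\]
The product telescopes, giving $e_{k+1}\geq e_{K+1}\,k(N-1-k)/U$ for $1\leq k\leq K$. We use this in (\ref{ident}) for $k\leq K$, where $c_k\geq0$. For $k>K$, where $c_k<0$, we use $e_{k+1}\leq e_{K+1}$. Pairing $k$ with $N-k$, the sum in (\ref{ident}) is at least $e_{K+1}(t_1+\dots+t_K)$, with
\[
t_k=(\xi-k)(N-1-k)\left[\frac{(k-1)(N-k)}U-\frac k{N-k}\right].
\]

Let $N\geq8$. To see that $t_k\geq0$ for $2\leq k\leq K$, it suffices that $(1-1/k)(N-k)^2\geq U$. The left-hand side is log-concave in $k$, so we only check the endpoints. At $k=2$ it is $(N-2)^2/2\geq(N-1)^2/4$. At $k=K$ it equals $U$ for even $N$, and it is $(K-1)(K+1)^2/K\geq K^2=U$ for odd $N$.

It remains to show that $t_1+t_2+t_3>0$. For $N=8$,
\[
t_1+t_2+t_3=-\frac{18}7+\frac53+\frac{14}{15}=\frac1{35}.
\]
For $N\geq9$ we have $t_1>-(\xi-1)$, while
\begin{align*}
\frac{t_2}{\xi-1}&\geq\frac{N-4}{N-2}\cdot\frac{N-3}{N-2}\left[4\Big(\frac{N-2}{N-1}\Big)^2-2\right]\geq\frac57\cdot\frac67\cdot\frac{17}{16}>\frac12,\\
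\frac{t_3}{\xi-1}&\geq\frac{N-6}{N-2}\cdot\frac{N-4}{N-3}\left[8\Big(\frac{N-3}{N-1}\Big)^2-3\right]\geq\frac37\cdot\frac56\cdot\frac32>\frac12,
\end{align*}
because every factor increases with $N$. Thus $S>N$ for all $N\geq8$.

\textit{Step 4: small populations.} For $N=3,4,5,6,7$ the sum $\sum_kc_k$ equals, respectively,
\[
-\frac14,\quad-\frac23,\quad-\frac{25}{24},\quad-\frac{11}{10},\quad-\frac{21}{40}.
\]
Since $e_j\to1$ as $m\to0$, identity (\ref{ident}) gives $S<N$ for the ratios (\ref{rtilde}) with $m$ small. By continuity the same holds for $r_k=1+m(k-\xi)/(k+s')$, with $s'>0$ small and $\xi$ slightly below $N/2$. These ratios come from a coordination game with $w=1$ and positive pay-offs, namely $g(t)=c_0(t+s')$ and $f(t)=g(t)+c_0m(t-\xi)$ with $c_0>0$ small. Its dual has $\rho_A>1/N$ and equilibrium above $N/2$. $\blacksquare$

\end{document}
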